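\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Linear Convergence in Global DC Programming Can Fail\\ for Almost Every Small Linear Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The cutting-plane algorithm of Pirani and Ulus finds an $\epsilon$-solution of a DC program $\min_{x\in X}(g(x)-h(x))$ over a box $X\subseteq\R^n$ in finitely many iterations. We ask whether finiteness improves to linear convergence, that is, to $O(\log(1/\epsilon))$ iterations, for almost every linear perturbation of the objective. It does if $n=1$ or if $g$ has a Lipschitz gradient. For each $n\ge2$, we construct convex $g,h$, with gradients that are H\"older continuous on $X$ of every order below one, for which it does not. For almost every perturbation in $[-1,1]^n$, the cost exceeds every constant multiple of $\log(1/\epsilon)(\log\log(1/\epsilon))^{(n-1)/(2n)}$ along a sequence $\epsilon\to0$. This holds for every method, possibly randomized, that accesses $g$ through a first-order oracle on $X$ and is correct for all convex $g$ with a given Lipschitz bound. The example is nearly the worst possible. For all convex $g,h$, almost every perturbation and every $\beta>1/2$, the algorithm stops within $o(\log(1/\epsilon)(\log\log(1/\epsilon))^\beta)$ iterations. Hence $1/2$ is the infimum of the exponents that are valid in all dimensions.

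\medskip\noindent
{\bf Keywords:} DC programming $\cdot$ Global optimization $\cdot$ Cutting planes $\cdot$ Lower bounds

\medskip\noindent
{\bf Mathematics Subject Classification:} 90C26 $\cdot$ 90C60 $\cdot$ 52A41
\end{abstract}

\section{Introduction}

We study the number of cuts needed to solve a difference of convex (DC) program globally. For convex functions $g,h:\R^n\to\R$, a compact box $X\subseteq\R^n$ and $w\in\R^n$, consider
\begin{equation}\tag{$P_w$}\label{P}
\min_{x\in X}\ \bigl(g(x)-h(x)-w^\T x\bigr).
\end{equation}
The vector $w$ is a linear perturbation. Statements that hold for almost every $w$ are a usual way of describing typical instances, see for example \cite{DIL}. Applications of DC programming and solution methods are surveyed in \cite{HT,LP}.

L\"ohne and Wagner \cite{LW} solve DC programs exactly when one component is polyhedral. Building on this, Pirani and Ulus \cite{PU} give three algorithms for general components. Two of them approximate $g$ on all of $X$. The third, \cite[Algorithm 3]{PU}, refines the approximation only at a minimizer of the current lower model. We call it the \emph{direct algorithm}. For affine $h$ it is Kelley's method \cite{Kelley}. It is shown in \cite{PU} to stop after finitely many iterations for every tolerance $\epsilon>0$.

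Pirani \cite{Pirani} recently bounded the number of iterations by $O(\epsilon^{-d/2})$ for twice continuously differentiable components, where $d\le n$ is the dimension of the span of the ranges of the Hessians of $g$. The exponent is sharp for uniform approximation of quadratics. As noted in \cite[Remark 8.4]{Pirani}, this gives no lower bound for the direct algorithm.

On typical instances one expects local refinement to be much faster. Suppose that $g$ has a Lipschitz gradient and that the objective grows quadratically away from its minimizer. Then the total cost is $O(\log(1/\epsilon))$, by the packing argument familiar from the cluster problem in branch and bound \cite{DK}. By Alexandrov's theorem, quadratic growth holds for almost every $w$, and every convex function is twice differentiable almost everywhere. It is therefore natural to expect that the finiteness theorem of \cite{PU} can be improved to linear convergence for all $g,h$ and almost every $w$.

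We show that this is false in every dimension $n\ge2$, and that changing the algorithm does not help. Theorem \ref{thm:lower} gives a single pair $g,h$, of class $C^{1,\alpha}$ on $X$ for all $\alpha<1$, such that for almost every $w\in[-1,1]^n$,
\[
\limsup_{\epsilon\to0}\ \frac{\text{expected number of oracle calls to }g}{\log(1/\epsilon)\,(\log\log(1/\epsilon))^{\frac12-\frac1{2n}}}=\infty .
\]
This applies to every first-order method that is correct for all convex $g$ with a given Lipschitz bound, even if it is randomized and knows $h$ and $w$.

We then show that little room is left. For arbitrary convex $g,h$ and almost every $w$, the corresponding quotient for the direct algorithm tends to zero if the exponent is any number above $1/2$. Moreover, the cost is $O(\log(1/\epsilon))$ along some sequence of tolerances, so the upper limit cannot be replaced by a lower limit (Theorem \ref{thm:upper}). Linear convergence for almost every $w$ does hold if $n=1$ or if $g$ is of class $C^{1,1}$ (Theorem \ref{thm:linear}). Thus the dimension and the H\"older exponents of the example are optimal. In a fixed dimension, a gap of $1/(2n)$ remains in the exponent of the iterated logarithm.

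Several tools are borrowed. Lemma \ref{lem:hide} is a version of the standard argument that an unexplored region may hide a better solution, see \cite{BCG} for Lipschitz optimization. The sets in Lemma \ref{lem:vol} are functional versions of Macbeath regions \cite{ELR}, and the use of volume products in polyhedral approximation follows \cite{AFM}. Lemma \ref{lem:kernel} is an instance of the exponential weight method for the heat equation \cite{Davies,Grigoryan}. Its entropic counterpart is known in regularized optimal transport, see \cite[Section 2.1]{MS}.

Section \ref{sec:prelim} fixes the notation and the oracle model. Section \ref{sec:lower} contains the example and Section \ref{sec:upper} the upper bounds. Section \ref{sec:conc} states what remains open.

\section{Preliminaries and problem definition}\label{sec:prelim}

The norm $\norm{\cdot}$ is Euclidean, $\B[x,r]$ is a closed ball, and logarithms are natural. ``Almost every'' refers to the Lebesgue measure $\vol$. The letters $c,C$ denote positive constants that depend only on $n$, unless stated otherwise. For a convex function $G:\R^n\to\R$, the conjugate is $G^*(p)=\sup_x(p^\T x-G(x))$, and for $\delta>0$,
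\[
\partial_\delta G(x):=\{p\in\R^n\mid G(x)+G^*(p)-p^\T x\le\delta\}.
\]
We use three classical facts.
\begin{enumerate}[(F1)]
\item The set $\partial_\delta G(x)$ is nonempty, compact and convex. Its support function at $y$ equals $\inf_{t>0}(G(x+ty)-G(x)+\delta)/t$ \cite[Chapter XI]{HUL}.
\item A compact convex set $Z$ satisfies $\vol(Z-Z)\le4^n\vol Z$ \cite{RS}. By John's ellipsoid theorem, a convex body $M=-M$ and its polar satisfy $\vol M\cdot\vol M^\circ\ge c$.
\item A finite convex function has a second-order Taylor expansion at almost every point (Alexandrov's theorem, \cite[Section 6.4]{EG}).
\end{enumerate}

\subsection{Problem definition}

The box $X$ has nonempty interior and diameter $D$, and $L$ bounds the norms of the subgradients of $g$ at points of $X$. Let $f=g-h$, let $z(w)$ be the optimal value of \eqref{P}, and put
\[
\gap_w(x):=f(x)-w^\T x-z(w).
\]
A point $x\in X$ is an \emph{$\epsilon$-solution} if $\gap_w(x)\le\epsilon$.

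The direct algorithm starts at the center $x^0$ of $X$. Each iterate $x^i$ gives a cut $s^i(x)=g(x^i)+c_i^\T(x-x^i)$ with $c_i\in\partial g(x^i)$. Write $g^k=\max_{i\le k}s^i$. In iteration $k\ge1$, the algorithm computes a minimizer $x^k$ of $g^{k-1}(x)-h(x)-w^\T x$ over $X$. It returns $x^k$ if
\[
e_k:=g(x^k)-g^{k-1}(x^k)\le\epsilon,
\]
and continues otherwise. In \cite{PU} the minimizer is found by vertex enumeration. Our bounds hold for any choice of minimizers and subgradients.

\begin{definition}
$N(w,\epsilon)$ is the supremum, over these choices, of the number of iterations. The algorithm \emph{converges linearly at $w$} if $N(w,\epsilon)=O(\log(1/\epsilon))$ as $\epsilon\to0$, where the constant may depend on $g,h,X$ and $w$.
\end{definition}

\begin{lemma}\label{lem:basic}
For $0\le i<k$, we have
\[
\gap_w(x^k)\le e_k\le g(x^k)-s^i(x^k)\le(c_k-c_i)^\T(x^k-x^i)\le2LD .
\]
\end{lemma}
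\begin{proof}
Since $g^{k-1}\le g$, the choice of $x^k$ gives $g^{k-1}(x^k)-h(x^k)-w^\T x^k\le z(w)$. This is the first inequality. The others follow from $s^i\le g^{k-1}$, from $g(x^k)-g(x^i)\le c_k^\T(x^k-x^i)$, and from the Cauchy--Schwarz inequality.
\end{proof}

The lower bound concerns the following class of methods.

\begin{definition}\label{def:valid}
A \emph{method} receives $X,h,w,\epsilon,L$ and may use randomness. It accesses $g$ only through an oracle that, given $x\in X$, returns $g(x)$ and a subgradient of norm at most $L$. The method is \emph{valid} if, for every convex $g$ and every such oracle, it returns an $\epsilon$-solution with probability at least $2/3$.
\end{definition}

The direct algorithm is valid \cite{PU}. A run with $k$ iterations makes $k+1$ oracle calls.

\section{An example on which no valid method converges linearly}\label{sec:lower}

We first reduce the lower bound to finding many points, no two of which can be served by the same cut.

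\begin{lemma}\label{lem:hide}
Let $f:\R^n\to\R$ be convex and differentiable, and let $g=2f$, $h=f$. Suppose that $y^1,\dots,y^m\in X$ satisfy
\begin{equation}\label{eq:hide}
\gap_w(y^i)+\gap_w(y^l)>4\gap_w\Bigl(\frac{y^i+y^l}2\Bigr)+4\epsilon\qquad(i\ne l).
\end{equation}
Then every valid method makes at least $2m/3-1$ oracle calls in expectation on this instance.
\end{lemma}
\begin{proof}
We may assume $m\ge2$. Let $s_x$ be the tangent affine function of $g$ at $x$, and put
\[
b_i:=h(y^i)+w^\T y^i+z(w)-2\epsilon,\qquad A_i:=\{x\in X\mid s_x(y^i)>b_i\}.
\]
Then $y^i\in A_i$. Condition \eqref{eq:hide} says that $(b_i+b_l)/2>g((y^i+y^l)/2)$. As $s_x\le g$, the sets $A_i$ are pairwise disjoint.

The function $g_i:=\sup_{x\in X\setminus A_i}s_x$ is convex and $L$-Lipschitz. It has an oracle that agrees with the oracle of $g$ on $X\setminus A_i$. If $g$ is replaced by $g_i$, the objective of \eqref{P} is at most $z(w)-2\epsilon$ at $y^i$ and at least $z(w)$ on $X\setminus A_i$. So all $\epsilon$-solutions for $g_i$ lie in $A_i$.

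Count the returned point as one more query. On $g_i$, a valid method queries a point of $A_i$ with probability at least $2/3$. With the same random choices, its runs on $g$ and on $g_i$ coincide up to the first such query. Hence the same probability bound holds on $g$. Summing over the disjoint sets $A_i$ proves the claim.
\end{proof}

\subsection{The construction}

The idea is as follows. Suppose that $f$ is affine on a ball and rises linearly outside it, and that $w$ is within relative distance $t$ of the slope on the ball. A certificate must then approximate the sphere near the minimizer. This takes about $t^{-(n-1)/2}$ cuts at each of many scales. We place such balls at all slopes in a lattice, and repeat this for a sequence of ever finer lattices. Almost every $w$ is unusually close to infinitely many of them.

Fix $n\ge2$, $X=[-2,2]^n$ and $W=[-1,1]^n$. Choose an integer power of two $\rho_1\le1/(64n)$ and set, for $j\ge1$,
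\[
\rho_{j+1}:=\rho_j^{4n+1},\qquad \eta_j:=(\log(j+2))^{-1/8},\qquad a_1:=1,\qquad a_{j+1}:=\rho_j^{\eta_j}.
\]
We have $\eta_1\ge1/2$, $\eta_j\le1$, $\eta_j\le2\eta_{j+1}$ and $4n+1\ge9$. Therefore
\begin{equation}\label{eq:a}
\rho_j\le a_{j+1}\le\min\{a_j^4,\,a_j/4\},\qquad a:=\sum_{j\ge1}a_j\le\frac43,\qquad \sum_{i>j}a_i\le2a_{j+1}.
\end{equation}

Let $\Xi_j$ be a $\rho_j$-net of the unit sphere with at most $(3/\rho_j)^n$ points. The function $\sigma_j(q):=\max_{\xi\in\Xi_j}\xi^\T q$ is $1$-Lipschitz and satisfies $(1-\rho_j)\norm q\le\sigma_j(q)\le\norm q$. Define the convex functions
\begin{equation}\label{eq:def}
\varphi_j(p):=\max_{u\in\rho_j\Z^n}\Bigl(u^\T p-\frac{\norm u^2}2+\frac{\rho_j}4\sigma_j(p-u)\Bigr),\qquad
\Phi:=\sum_{j\ge1}a_j\varphi_j,\qquad f:=\Phi^* .
\end{equation}
The example is $g=2f$, $h=f$.

\begin{lemma}\label{lem:phi}
For every $j\ge1$, the following hold.
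\begin{enumerate}[(a)]
\item $|\varphi_j(p)-\norm p^2/2|\le n\rho_j^2/8$ for all $p\in\R^n$.
\item If $u\in\rho_j\Z^n$ and $\norm{p-u}\le\rho_j/4$, then $u$ attains the maximum in \eqref{eq:def}.
\item There is a family of at most $C\rho_j^{-4n}$ hyperplanes such that $\varphi_j$ is affine on every ball in $[-2,2]^n$ that meets none of them.
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the index $j$. The term of $u$ equals $\norm p^2/2-\norm q^2/2+\rho\sigma(q)/4$, where $q=p-u$.

(a) We always have $\rho\norm q/4-\norm q^2/2\le\rho^2/32$. For the nearest lattice point, $\norm q^2/2\le n\rho^2/8$.

(b) For a nonzero lattice vector $d$, the term of $u+d$ minus the term of $u$ is at most
\[
q^\T d-\norm d^2/2+\rho\norm d/4\le\norm d(\rho-\norm d)/2\le0 .
\]

(c) By (a), a maximizing $u$ satisfies $\norm q\le\sqrt n\rho$. So on $[-2,2]^n$, $\varphi$ is the maximum of at most $C\rho^{-2n}$ affine functions, indexed by pairs $(u,\xi)$. Take the hyperplanes on which two distinct such functions agree.
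\end{proof}

\begin{lemma}\label{lem:f}
The function $f$ is finite and differentiable, and $\nabla f$ is $\alpha$-H\"older on $X$ for every $\alpha\in(0,1)$. For $w\in W$, we have $z(w)=-\Phi(w)$, and every $x\in\R^n$ with $\gap_w(x)\le1/100$ lies in $[-5/3,5/3]^n$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:phi}(a), $|\Phi(p)-a\norm p^2/2|\le10^{-4}$. Hence $|f(x)-\norm x^2/(2a)|\le10^{-4}$, and
\[
f(x)+\Phi(w)-w^\T x\ge\frac{\norm{x-aw}^2}{2a}-2\cdot10^{-4}.
\]
The left side has minimum zero over $\R^n$. Where it is at most $1/100$, we get $\norm{x-aw}\le1/3$. This proves the assertions about $w\in W$.

Let $p\ne p'$, $r=\norm{p-p'}$ and $\eta>0$. Let $j$ be the least index with $2\sqrt n\rho_j\le r$. All $\varphi_i$ are convex, so Lemma \ref{lem:phi}(a) gives
\[
\Phi(p)+\Phi(p')-2\Phi\Bigl(\frac{p+p'}2\Bigr)\ge a_j\Bigl(\frac{r^2}4-\frac{n\rho_j^2}2\Bigr)\ge\frac{a_jr^2}8\ge c_\eta\min\{r^2,r^{2+\eta}\},
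\]
with $c_\eta>0$ independent of $p,p'$. The last step is clear if $j=1$. Otherwise it follows from $\rho_{j-1}>r/(2\sqrt n)$ and $\eta_i\to0$.

If $p\in\partial f(x)$ and $p'\in\partial f(x')$, then $x\in\partial\Phi(p)$ and $x'\in\partial\Phi(p')$. The left side above is then at most $(x-x')^\T(p-p')/2$. Thus $\norm{x-x'}\ge2c_\eta\min\{r,r^{1+\eta}\}$. So $\partial f$ is single-valued, and it is H\"older of order $1/(1+\eta)$ on bounded sets.
\end{proof}

\subsection{The lower bound}

Put $\epsilon_j:=a_{j+1}\rho_j^2$ and $\kappa_j:=a_j\rho_j(1-\rho_j)/4$. The next lemma finds the ball described above, with radius $\kappa_j$ and up to an error of order $\epsilon_j$.

\begin{lemma}\label{lem:local}
For almost every $w\in W$, the following holds for all sufficiently large $j$. If $w=u+d$ with $u\in\rho_j\Z^n$ and $\norm d\le\rho_j/8$, then there is $\bar x$ with $\B[\bar x,2\kappa_j]\subseteq X$ such that
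\begin{align}
\gap_w(\bar x+y)&\le\kappa_j\norm d-d^\T y+2\epsilon_j&&\text{if }\norm y\le\kappa_j,\label{eq:in}\\
\gap_w(\bar x+y)&\ge\frac{\rho_j}8(\norm y-\kappa_j)-2\epsilon_j&&\text{if }\norm y\ge\kappa_j.\label{eq:out}
\end{align}
\end{lemma}
\begin{proof}
Consider the hyperplanes of Lemma \ref{lem:phi}(c) for all indices below $j$. The points of $W$ within distance $\rho_j$ of one of them form a set of volume at most $C\rho_j\rho_{j-1}^{-4n}=C\rho_{j-1}$. These volumes are summable. By the Borel--Cantelli lemma, for almost every $w$ and all large $j$, the function $\sum_{i<j}a_i\varphi_i$ agrees on $\B[w,\rho_j]$ with an affine function $\lambda_0$. By convexity, it is at least $\lambda_0$ everywhere.

Write $\rho,\kappa,\epsilon$ for $\rho_j,\kappa_j,\epsilon_j$. Define
\[
\lambda(p):=\lambda_0(p)+\sum_{i\ge j}a_i\Bigl(u^\T p-\frac{\norm u^2}2\Bigr),\qquad R(q):=(\Phi-\lambda)(u+q).
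\]
We split $R(q)$ into three parts.
\begin{itemize}
\item The indices $i<j$ contribute a nonnegative amount, which is zero if $\norm q\le\rho/4$.
\item The index $j$ contributes at least $a_j\rho\sigma_j(q)/4\ge\kappa\norm q$. If $\norm q\le\rho/4$, then by Lemma \ref{lem:phi}(b) it contributes at most $\kappa\norm q+\rho^3/16\le\kappa\norm q+\epsilon/16$.
\item By Lemma \ref{lem:phi}(a), the indices $i>j$ contribute $\sum_{i>j}a_i\norm q^2/2$, up to an error of at most $a_{j+1}n\rho_{j+1}^2/4\le\epsilon/4$. The main term is at most $\epsilon/16$ if $\norm q\le\rho/4$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:R}
R(q)\ge\kappa\norm q-\epsilon\quad(q\in\R^n),\qquad R(q)\le\kappa\norm q+\epsilon\quad(\norm q\le\rho/4).
\end{equation}

Let $\bar x$ be the gradient of $\lambda$. Since $f=\Phi^*$ and $z(w)=-\Phi(w)$,
\[
\gap_w(\bar x+y)=\sup_{q\in\R^n}\bigl(q^\T y-R(q)\bigr)+R(d)-d^\T y .
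\]
If $\norm y\le\kappa$, the supremum is at most $\epsilon$ by \eqref{eq:R}, and \eqref{eq:in} follows. If $\norm y\ge\kappa$, the choice $q=\rho y/(4\norm y)$ gives the lower bound $(\rho/4-\norm d)(\norm y-\kappa)-2\epsilon$, and \eqref{eq:out} follows. Finally, \eqref{eq:in} gives $\gap_w(\bar x)\le3\rho^2\le1/100$. By Lemma \ref{lem:f} and $2\kappa\le1/3$, the ball $\B[\bar x,2\kappa]$ lies in $X$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $X=[-2,2]^n$, and $g=2f$, $h=f$ with $f$ as in \eqref{eq:def}. For almost every $w\in[-1,1]^n$, there is a sequence of tolerances $\epsilon\to0$ along which the expected number $Q(w,\epsilon)$ of oracle calls of every valid method satisfies
\[
\frac{Q(w,\epsilon)}{\log(1/\epsilon)\,(\log\log(1/\epsilon))^{(n-1)/(2n)}}\longrightarrow\infty .
\]
In particular, this holds for the number of iterations of the direct algorithm.
\end{theorem}
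\begin{proof}
\emph{Step 1: choice of the tolerances.} For $j\ge3$, let $t_j:=(j\log j)^{-1/n}$, and let $\tau_j$ be the largest integer power of two not exceeding $t_j/\sqrt n$. For $w$ uniform on $W$, consider the event
\[
w\in\rho_j\bigl(\Z^n+[0,\tau_j)^n\bigr).
\]
Its probability is $\tau_j^n\ge c/(j\log j)$, and these probabilities have infinite sum. For large $j$ we have $\rho_j\tau_j\ge\rho_{j+1}$. The events then depend on disjoint blocks of binary digits of $w$, so they are independent. By the second Borel--Cantelli lemma, for almost every $w$ there are infinitely many $j$ with
\[
w=u+d,\qquad u\in\rho_j\Z^n,\qquad\norm d\le t_j\rho_j .
\]
Fix such a $w$ for which Lemma \ref{lem:local} also holds. Take such a $j$ large enough that the lemma applies and $1/j\le t_j\le1/320$. Write $t,\rho,\kappa,\epsilon$ for $t_j,\rho_j,\kappa_j,\epsilon_j$, and write $d=\norm d\nu$ with $\norm\nu=1$.

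\emph{Step 2: choice of the directions.} For a unit vector $\omega$, put $\theta_\omega:=\norm{\omega-\nu}$. Consider each $r\in\{1,4^{-1},4^{-2},\dots\}$ with $r/2\ge a_{j+1}^{1/4}$. Choose a maximal $12\sqrt t\,r$-separated subset of the spherical annulus $\{\omega\mid r/2\le\theta_\omega\le r\}$. Balls of radius $12\sqrt t\,r$ around its points cover the annulus, so it has at least $ct^{-(n-1)/2}$ points. The union $\Omega$ of these subsets therefore satisfies
\begin{equation}\label{eq:count}
|\Omega|\ge ct^{-(n-1)/2}\log(1/a_{j+1})
\end{equation}
for large $j$. Moreover, distinct $\omega,\omega'\in\Omega$ satisfy
\begin{equation}\label{eq:sep}
\norm{\omega-\omega'}^2\ge64t(\theta_\omega^2+\theta_{\omega'}^2).
\end{equation}
Within one annulus this follows from $144\ge128$. For different annuli we may assume $\theta_{\omega'}\le\theta_\omega/2$. Then $\norm{\omega-\omega'}^2\ge\theta_\omega^2/4\ge(\theta_\omega^2+\theta_{\omega'}^2)/5$, and $64t\le1/5$.

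\emph{Step 3: verification of \eqref{eq:hide}.} Put $y_\omega:=\kappa(1+16t\theta_\omega^2)\omega$. Since $\kappa\le\norm{y_\omega}\le2\kappa$, the points $\bar x+y_\omega$ lie in $X$. For distinct $\omega,\omega'\in\Omega$, write $y=(y_\omega+y_{\omega'})/2$ and $s=t(\theta_\omega^2+\theta_{\omega'}^2)$. By \eqref{eq:sep},
\[
\frac{\norm y}\kappa\le\sqrt{1-\norm{\omega-\omega'}^2/4}+8s\le1-\frac{\norm{\omega-\omega'}^2}8+8s\le1 .
\]
Also $\nu^\T\omega=1-\theta_\omega^2/2>0$, so $d^\T y_\omega\ge\kappa\norm d(1-\theta_\omega^2/2)$. Now \eqref{eq:in} and \eqref{eq:out} give
\[
4\gap_w(\bar x+y)\le\rho\kappa s+8\epsilon,\qquad
\gap_w(\bar x+y_\omega)+\gap_w(\bar x+y_{\omega'})\ge2\rho\kappa s-4\epsilon .
\]
Hence \eqref{eq:hide} holds if $\rho\kappa s>16\epsilon$. By \eqref{eq:a}, $\kappa\ge a_{j+1}^{1/4}\rho/8$, and by construction $s\ge2a_{j+1}^{1/2}/j$. Therefore
\[
\frac{\rho\kappa s}{\epsilon}\ge\frac1{4j\,a_{j+1}^{1/4}},
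\]
which tends to infinity because $a_{j+1}\le4^{-j}$.

\emph{Step 4: the count.} Lemma \ref{lem:hide} gives $Q(w,\epsilon_j)\ge2|\Omega|/3-1$. Let $\gamma=(n-1)/(2n)\ge1/4$. Since $\epsilon_j\ge\rho_j^3$, we have $\log(1/a_{j+1})\ge\eta_j\log(1/\epsilon_j)/3$ and $\log\log(1/\epsilon_j)=O(j)$. By \eqref{eq:count},
\[
|\Omega|\ge c\,\eta_j(\log j)^\gamma\cdot j^\gamma\log(1/\epsilon_j).
\]
As $\eta_j(\log j)^\gamma\to\infty$, the theorem follows.
\end{proof}

\begin{remark}
The objective in Theorem \ref{thm:lower} is convex, but a valid method is not told this. For almost every $w$, it also has a unique minimizer with quadratic growth, see \eqref{eq:growth}. The cost comes entirely from having to rule out better points.
\end{remark}

\section{Upper bounds for the direct algorithm}\label{sec:upper}

From now on, $n\ge1$, the box $X$ and the convex functions $g,h:\R^n\to\R$ are arbitrary.

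\subsection{Arbitrary convex components}

We bound the number of iterations with $\delta<e_k\le2\delta$ in mean square over $w$, uniformly in $\delta$. The square is what yields the exponent $1/2$. Two lemmas prepare this.

\begin{lemma}\label{lem:kernel}
Let $\delta>0$, and let $\chi,\psi:\R^n\to\R\cup\{+\infty\}$ be measurable with $\chi(x)+\psi(y)\ge x^\T y$ for all $x,y$. Then
\[
(Tv)(y):=\int\exp\Bigl(-\frac{\chi(x)+\psi(y)-x^\T y}\delta\Bigr)v(x)\,dx
\]
satisfies $\norm{Tv}_{L^2}\le(2\pi\delta)^{n/2}\norm v_{L^2}$ for every nonnegative $v\in L^2(\R^n)$.
\end{lemma}
\begin{proof}
Scaling $x$ and $y$ by $\sqrt\delta$ reduces the claim to $\delta=1$. By monotone convergence, we may assume that $S=\{v>0\}$ is nonempty and bounded, and that $v$ and $\chi$ are bounded on $S$. Put $\vartheta(x)=\norm x^2/2-\chi(x)$ on $S$. For $t>0$ and $K>0$, define
\begin{align*}
U_t(y)&:=(2\pi t)^{-n/2}\int_Se^{-\norm{x-y}^2/(2t)+\vartheta(x)}v(x)\,dx,\\
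V_t(y)&:=\min\Bigl\{K,\ \inf_{x\in S}\Bigl(\frac{\norm{x-y}^2}{2t}-\vartheta(x)\Bigr)\Bigr\}.
\end{align*}
Then $\partial_tU=\Delta U/2$. After taking the closure of $\{(x,\vartheta(x))\mid x\in S\}$, we see that $V$ is the minimum of a compact family of smooth solutions of $\partial_tV=-\norm{\nabla V}^2/2$. So $V$ is locally Lipschitz and solves this equation wherever it is differentiable.

For $t$ in a compact subinterval of $(0,1]$, $V_t=K$ outside a fixed ball, and $U_t$ and its derivatives have Gaussian decay. Integration by parts gives, for almost every $t\in(0,1]$,
\[
\frac d{dt}\int U^2e^{2V}=\int\bigl(U\Delta U-U^2\norm{\nabla V}^2\bigr)e^{2V}=-\int\norm{\nabla U+U\nabla V}^2e^{2V}\le0 .
\]
As $t\to0$, $U_t$ tends in $L^2$ to $ve^\vartheta$, extended by zero. Also $V_t\le-\vartheta$ on $S$ and $V_t\le K$ elsewhere. Hence $\norm{U_1e^{V_1}}_{L^2}\le\norm v_{L^2}$.

Finally, $(Tv)(y)=(2\pi)^{n/2}e^{\norm y^2/2-\psi(y)}U_1(y)$. The hypothesis gives
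\[
\norm y^2/2-\psi(y)\le\inf_{x\in S}\bigl(\norm{x-y}^2/2-\vartheta(x)\bigr).
\]
Letting $K\to\infty$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:vol}
Let $G:\R^n\to\R$ be convex, $x\in\R^n$ and $\delta>0$. If
\[
M(x):=\{y\in\R^n\mid G(x+y)+G(x-y)-2G(x)\le\delta\}
\]
is bounded, then $\vol M(x)\cdot\vol\partial_\delta G(x)\ge c\delta^n$.
\end{lemma}
\begin{proof}
The set $M=M(x)$ is a symmetric convex body. Subtracting an affine function from $G$ preserves $M$ and translates $Z=\partial_\delta G(x)$. So we may assume $G\ge G(x)=0$, and then $0\in Z$.

Let $y$ lie on the boundary of $M$. Replacing $y$ by $-y$ if necessary, we have $G(x+y)\ge\delta/2$. The quotient $(G(x+ty)+\delta)/t$ is at least $\delta$ for $t\le1$. By convexity, it is at least $\delta/2$ for $t\ge1$. By (F1), the support function of $Z-Z$ is at least $\delta/2$ at $\pm y$. Thus $Z-Z\supseteq(\delta/2)M^\circ$, and (F2) applies.
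\end{proof}

\begin{lemma}\label{lem:scale}
Let $W\subseteq\R^n$ be a closed ball. There are measurable functions $m_\delta:W\to[0,\infty]$, $\delta>0$, with $\sup_\delta\norm{m_\delta}_{L^2(W)}<\infty$, such that every run of the direct algorithm on \eqref{P} with $w\in W$ has at most $m_\delta(w)$ iterations with $\delta<e_k\le2\delta$.
\end{lemma}
\begin{proof}
Let $\tilde g$ be the supremum of all affine functions that support $g$ at points of $X$. It is $L$-Lipschitz, equals $g$ on $X$, and majorizes every cut. Define
\[
F(x):=\max_{w\in W}\bigl(w^\T x+z(w)\bigr),\qquad G(x):=\tilde g(x)+F(x)+\norm x .
\]
Both functions are convex and Lipschitz, and $F\le f$ on $X$. Let $P$ be a ball containing the domain of $G^*$. The functions
\[
\Gamma_w(x):=F(x)-z(w)-w^\T x\quad(w\in W),\qquad \Lambda_p(x):=G(x)+G^*(p)-p^\T x
\]
are nonnegative on $\R^n$. Put
\[
I_\delta(w):=\delta^{-n}\int_{\R^n}e^{-\Gamma_w(x)/\delta}\int_Pe^{-\Lambda_p(x)/\delta}\,dp\,dx .
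\]
Apply Lemma \ref{lem:kernel} to $(G^*,G)$, and then to $(F,-z)$ with $-z$ replaced by $+\infty$ outside $W$. This gives
\[
\norm{I_\delta}_{L^2(W)}\le(2\pi)^n(\vol P)^{1/2}.
\]
It suffices to show that each iteration with $\delta<e_k\le2\delta$ contributes at least a constant to $I_\delta(w)$.

For such $k$, let $M_k=M(x^k)$ be as in Lemma \ref{lem:vol}. It is bounded because of the summand $\norm x$ in $G$. Suppose that $H\ge0$ differs from $\tilde g$, $F$ or $G$ by an affine function. Its second differences are at most those of $G$, so
\begin{equation}\label{eq:H}
H(x^k+y)\le2H(x^k)+\delta\qquad(y\in M_k).
\end{equation}
By Lemma \ref{lem:basic}, $\Gamma_w(x^k)\le\gap_w(x^k)\le2\delta$. Thus \eqref{eq:H} gives $\Gamma_w(x)\le5\delta$ and $\Lambda_p(x)\le3\delta$ for all
\[
(x,p)\in(x^k+\tfrac14M_k)\times\partial_\delta G(x^k).
\]
By Lemma \ref{lem:vol}, this product set contributes at least $c\,4^{-n}e^{-8}$ to $I_\delta(w)$.

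It remains to check that the sets $x^k+\frac14M_k$ are disjoint. Suppose that $x=x^i+y/4=x^k+y'/4$ for two such iterations $i<k$, with $y\in M_i$ and $y'\in M_k$. Take $H=\tilde g-s^i$. Since $H(x^i)=0$, \eqref{eq:H} and convexity give $H(x)\le\delta/4$. Since $x^k=\frac45x+\frac15(x^k-y')$,
\[
H(x^k)\le\frac\delta5+\frac{2H(x^k)+\delta}5 .
\]
So $H(x^k)\le2\delta/3$, whereas $H(x^k)\ge e_k>\delta$ by Lemma \ref{lem:basic}. This contradiction shows that we may take $m_\delta=CI_\delta$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $g,h:\R^n\to\R$ be convex. For almost every $w\in\R^n$ and every $\beta>1/2$,
\[
\lim_{\epsilon\to0}\frac{N(w,\epsilon)}{\log(1/\epsilon)\,(\log\log(1/\epsilon))^\beta}=0
\qquad\text{and}\qquad
\liminf_{\epsilon\to0}\frac{N(w,\epsilon)}{\log(1/\epsilon)}<\infty .
\]
\end{theorem}
\begin{proof}
It suffices to treat one ball $W$ and one rational $\beta>1/2$. Choose an integer $i_0\le0$ with $LD\le2^{-i_0}$. Every iteration but the last has $\epsilon<e_k\le2LD$. Hence, for $J\ge1$ and $\epsilon\ge2^{-J}$,
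\[
N(w,\epsilon)\le S_J(w):=1+\sum_{i=i_0}^Jm_{2^{-i}}(w).
\]
By Lemma \ref{lem:scale}, $\norm{S_J}_{L^2(W)}=O(J)$. Fatou's lemma gives $\liminf_JS_J(w)/J<\infty$ for almost every $w\in W$, which is the second claim. Moreover,
\[
\int_W\sum_{r\ge1}\Bigl(\frac{S_{2^r}(w)}{2^rr^\beta}\Bigr)^2dw<\infty
\]
because $2\beta>1$. So $S_{2^r}(w)=o(2^rr^\beta)$ for almost every $w\in W$. The first claim follows by choosing $r$ with $2^{r-1}<\log_2(1/\epsilon)\le2^r$.
\end{proof}

\subsection{Two cases of linear convergence}

The next theorem shows that the example can be neither of class $C^{1,1}$ nor univariate. Part (a) is the standard packing argument mentioned in the introduction.

\begin{theorem}\label{thm:linear}
The direct algorithm converges linearly at almost every $w$ if
\begin{enumerate}[(a)]
\item $g$ is differentiable at the points of $X$ and $\nabla g$ is Lipschitz on $X$, or
\item $n=1$.
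\end{enumerate}
\end{theorem}
\begin{proof}
(a) The function $-z$ is convex and Lipschitz. By (F3), for almost every $w$ there are $x_w$ and $A>0$ such that $z(w+q)\ge z(w)-x_w^\T q-A\norm q^2/2$ for all $q$. For $x\in X$, we have $f(x)\ge(w+q)^\T x+z(w+q)$. Therefore
\begin{equation}\label{eq:growth}
\gap_w(x)\ge\sup_q\Bigl(q^\T(x-x_w)-\frac A2\norm q^2\Bigr)=\frac{\norm{x-x_w}^2}{2A}.
\end{equation}
This step does not use smoothness. Let $L_1>0$ be a Lipschitz constant of $\nabla g$. By Lemma \ref{lem:basic}, the iterates with $\delta<e_k\le2\delta$ lie in $\B[x_w,2\sqrt{A\delta}]$ and are at least $\sqrt{\delta/L_1}$ apart. There are at most $(1+4\sqrt{AL_1})^n$ of them. Summing over $O(\log(1/\epsilon))$ dyadic values of $\delta$ proves (a).

(b) Let $\xi(v)$ be the largest minimizer of $f(x)-vx$ on $X$. Both $\xi$ and $\Psi(v):=g'_+(\xi(v))$ are bounded and nondecreasing, where $g'_+$ is the right derivative. Monotone functions are differentiable almost everywhere. So for almost every $w$, the minimizer $\xi(w)$ is unique and there is $A>0$ with
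\begin{equation}\label{eq:mono}
\Psi(v)-\Psi(w)\le A(v-w)\qquad(v\ge w).
\end{equation}
Let $F$ be the convex envelope of $f$ on $X$, and put $\phi(x):=F(x)-wx-z(w)$. Then $0\le\phi\le\gap_w$ on $X$, and $\phi$ is nondecreasing to the right of $\xi(w)$.

By Lemma \ref{lem:basic}, the iterates $x^k$ with $e_k>\epsilon$ are distinct. Let $y_1<\dots<y_m$ be those to the right of $\xi(w)$. Let $p_i\in[0,2L]$ be the slope of the cut at $y_i$ minus $\Psi(w)$. Apply Lemma \ref{lem:basic} with $x^k$ equal to whichever of $y_i,y_{i+1}$ was generated later. This gives
\begin{equation}\label{eq:one}
(p_{i+1}-p_i)(y_{i+1}-y_i)\ge\max\{\epsilon,\phi(y_i)\}\ge\frac{\phi(y_i)+\epsilon}2 .
\end{equation}

For $i<m$, let $v=F'_+(y_i)\ge w$. The point $y_i$ minimizes $F(x)-vx$, so it lies in the convex hull of the minimizers of $f(x)-vx$. Thus $y_i\le\xi(v)$, and \eqref{eq:mono} gives $p_i\le A(v-w)$. By convexity and \eqref{eq:one},
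\[
\phi(y_{i+1})-\phi(y_i)\ge(v-w)(y_{i+1}-y_i)\ge\frac{p_i}{p_{i+1}-p_i}\cdot\frac{\phi(y_i)+\epsilon}{2A}.
\]
So in passing from $i$ to $i+1$, either $p_i$ at least doubles, or $\phi(y_i)+\epsilon$ grows by a factor of at least $1+1/(2A)$. Both sequences are nondecreasing and bounded independently of $\epsilon\le1$. Also $p_2\ge\epsilon/D$ by \eqref{eq:one}. Hence $m=O(\log(1/\epsilon))$. The iterates to the left of $\xi(w)$ are counted by reflection.
\end{proof}

Theorems \ref{thm:lower}, \ref{thm:upper} and \ref{thm:linear} combine as follows.

\begin{corollary}
Call $\beta\ge0$ \emph{admissible in dimension $n$} if, for all convex $g,h:\R^n\to\R$, all boxes $X$ and almost every $w$,
\[
N(w,\epsilon)=O\bigl(\log(1/\epsilon)(\log\log(1/\epsilon))^\beta\bigr).
\]
Then $\beta=0$ is admissible if and only if $n=1$. For $n\ge2$, every $\beta>\frac12$ is admissible and no $\beta\le\frac12-\frac1{2n}$ is. The exponents admissible in all dimensions have infimum $\frac12$.
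\end{corollary}

\section{Conclusion}\label{sec:conc}

For almost every linear perturbation, the finiteness of the direct algorithm of \cite{PU} improves to a bound that exceeds $\log(1/\epsilon)$ only by a power of $\log\log(1/\epsilon)$. In dimension at least two, such a factor is unavoidable for every valid method, even on an instance with a convex objective and components of class $C^{1,\alpha}$ for all $\alpha<1$.

We have not determined the critical exponent in a fixed dimension $n\ge2$. It lies between $\frac12-\frac1{2n}$ and $\frac12$. Also, our bounds count iterations and oracle calls. We leave open the corresponding sharp bounds for the work spent on vertex enumeration.

\end{document}
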